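\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Sharp Thresholds between Global Convergence and Limit Cycles in the Adam Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Convergence and Limit Cycles in Adam}
\institute{}
\maketitle

\begin{abstract}
Gradient descent converges on all $L$-smooth functions bounded below exactly when its learning rate satisfies $\alpha L<2$. We seek the counterpart for Adam in batch mode with a constant learning rate. For objectives bounded below with curvature between $\mu$ and $L$, convex or not, we prove that unmodified Adam converges from every initial state if $\beta_2\ge\beta_1^4$ and $\alpha(L-\beta_1^2\mu)/\varepsilon<2(1+\beta_1)^2$. No bound on the gradients is assumed. Both conditions are sharp as $\beta_1\to1$. If $\alpha(L-\mu)/\varepsilon>8$, attracting limit cycles appear while the minimizer is still locally stable. If $\beta_2=\beta_1^r$ with $r>4$, Adam fails on a strongly convex function of one variable with $\alpha L/\varepsilon=O(1-\beta_1)$. At the default $\beta_1,\beta_2$ the critical value of $\alpha L/\varepsilon$ lies in $[3.988,3.994]$ for smooth functions and in $[7.22,7.43]$ for smooth convex functions, against a local threshold of $38$. Finally, a closing lemma shows that for all hyperparameters cycles are the only obstruction to convergence on open classes of strongly convex functions.
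\end{abstract}

\section{Introduction}

The Adam optimizer of Kingma and Ba \cite{KB} is the standard method for training neural networks. Yet a basic question about it is open even with exact gradients: for which constant hyperparameters does it converge on all smooth objective functions?

Much of the theory concerns incremental mode or decaying learning rates, see \cite{Reddi,Zhang,IJ}, or boundedness of the iterates \cite{DGJR}. For a constant learning rate, let $h$ be the step size of Adam when its second moment estimate vanishes, so that $h=\alpha/\varepsilon$ in the original algorithm. Bock and Wei{\ss} \cite{BWlocal} prove local convergence to a nondegenerate minimizer with curvature at most $L$ if
\begin{equation}\label{eq:local}
hL(1-\beta_1)<2(1+\beta_1).
\end{equation}
Global results require more. Barakat and Bianchi \cite{BBdisc} keep the effective step size below a bound close to $2/L$, and \cite{DHSE} treats RMSProp, the case $\beta_1=0$, on strongly convex functions. The convergence theory of the Adam differential equation assumes $1-\beta_2\le4(1-\beta_1)$ in the limit \cite{BBode}; see also \cite{dSG}.

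In the other direction, da Silva and Gazeau \cite{dSG} and Bock and Wei{\ss} \cite{BW} found cycles of period $2$ on quadratics. The dynamics beyond the bound \eqref{eq:local} have since been studied in \cite{FY,Loh}. The paper \cite{BW} ends with two questions. Is there a general convergence theorem under bounds on the Hessian? Do longer cycles survive once the $2$-cycle has been excluded?

More is known for the heavy ball method, which is the linearization of Adam at a minimizer. It converges on smooth convex functions if $hL<2$ \cite{GFJ}, and it can cycle \cite{LRP}. Goujaud, Taylor and Dieuleveut \cite{GTD} constructed cycles on regular polygons. Numerically computed Lyapunov regions come close to these cycles \cite{riddles}, and the remaining gaps are studied in \cite{PT}. These convergence results do not cover Adam, whose step sizes differ between coordinates and depend on the trajectory.

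We answer both questions of \cite{BW}. Put $\beta_2=\beta_1^r$, and consider the functions bounded below whose curvature lies between $\mu\in[-L,0]$ and $L$. We show that for $\beta_1$ close to $1$, and off the line $h(L-\mu)=8$, Adam converges on all of them if and only if
\[
h(L-\mu)<8\qquad\text{and}\qquad r\le4 .
\]
For $r\le 4$ the threshold $8$ is also exact when $0<\mu<L$. This is Theorem~\ref{thm:main}. It rests on a convergence condition and a cycle condition that are explicit for every $\beta_1$. For fixed $\beta_1$ they leave a gap, which at $\beta_1=0.9$ is below $0.2\%$ for smooth functions and below $3\%$ for smooth convex functions. We also prove, for all hyperparameters, that non-convergence on a strongly convex function forces a cycle on a function with almost the same curvature bounds (Theorem~\ref{thm:closing} and Corollary~\ref{cor:iff}).

Section 2 fixes the algorithm and lists the steps of the proof. Section 3 establishes the thresholds, and Section 4 proves the closing lemma. Section 5 evaluates the bounds at the default momentum, and Section 6 discusses what remains open.

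{\em Notation:} Products, quotients, roots and inequalities of vectors are taken component-wise, and $\sum_i$ sums over the components. For $\mu<L$ and $L>0$, the class $\F_{\mu,L}$ consists of all $f\in C^1(\R^n,\R)$, with $n$ arbitrary, that are bounded below and for which $f-\frac\mu2\norm\cdot^2$ and $\frac L2\norm\cdot^2-f$ are convex. For $f\in C^2$ the last two conditions mean $\mu I\le\nabla^2f\le LI$. We abbreviate $\beta=\beta_1$ and $\delta=1-\beta_1$.

\section{Outline of the Proof}
\subsection{Definition of the Algorithm}

Let $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in(0,1)$. Adam updates the state $x_t=(m_t,v_t,w_t)$, where $v_t\ge0$, by
\begin{equation}\label{eq:adam}
\begin{aligned}
m_{t+1}&=\beta m_t+\delta g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\\
w_{t+1}&=w_t-\alpha\, m_{t+1}/\sigma_t(v_{t+1}),
\end{aligned}
\end{equation}
with $g_t=\nabla f(w_t)$. We treat the original algorithm (KB) of \cite{KB} and the variant (BW) of \cite{BW}. With $a_t=(1-\beta^{t+1})/\sqrt{1-\beta_2^{t+1}}$, their denominators are
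\begin{align*}
\text{(KB)}\quad&\sigma_t(v)=a_t\sqrt v+(1-\beta^{t+1})\varepsilon,&\sigma(v)&=\sqrt v+\varepsilon,\\
\text{(BW)}\quad&\sigma_t(v)=a_t\sqrt{v+\varepsilon},&\sigma(v)&=\sqrt{v+\varepsilon}.
\end{align*}
Replacing $\sigma_t$ by $\sigma$ gives Adam without bias correction, an autonomous map $\bar T$. In both variants $\sigma_t/\sigma\to1$ exponentially fast and uniformly in $v$. We set
\[
h=\alpha/\sigma(0).
\]
Statements hold for both variants unless one is named.

We say that Adam {\em converges on} $f$ if $\nabla f(w_t)\to0$ for every initial state, with and without bias correction. A {\em standard start} is a run with bias correction and $m_0=v_0=0$; it is determined by $w_0$.

Distances between states are measured in the coordinates $(m,\sqrt v,w)$, in which $\bar T$ is locally Lipschitz. A {\em cycle} is a non-constant periodic orbit of $\bar T$. A periodic orbit is {\em attracting} if some power of its period map is a contraction near one of its points. Bias correction adds an exponentially decaying error to this contraction. Hence a bias corrected trajectory that is close enough to an attracting cycle at a late enough time converges to it, as in \cite[Section 3, Step 4]{BW}. In particular, the standard starts converging to an attracting cycle form an open set.

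\subsection{Steps of the Proof}

\begin{enumerate}
\item We construct a Lyapunov function from $f$ and the sum of two consecutive momenta. It gives global convergence.
\item We run \eqref{eq:adam} with prescribed inputs $g_t$, and show how to realize such inputs as gradients and how to reach a cycle from a standard start.
\item We turn the polygons of \cite{GTD} into attracting cycles of Adam. This shows that the constant $8$ is sharp.
\item For $r>4$ the energy of Step 1 can grow while $v_t$ decays. We sustain this growth forever, which shows that the exponent $4$ is sharp.
\item We close an arbitrary non-convergent trajectory into a loop, and make the loop an exact cycle by running all its time shifts side by side.
\end{enumerate}

\section{The Region of Global Convergence of Adam}

\subsubsection*{Step 1: A Lyapunov function.}
For $t\ge1$ define the vectors
\[
P_t=\frac{2(1+\beta)}{\alpha\delta}\,\sigma_{t-1}(v_t),\qquad
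u_t=\frac{m_t+m_{t+1}}{\delta}=\frac{1+\beta}{\delta}\,m_t+g_t .
\]
The components of $P_t$ are the curvatures at which the current step sizes become linearly unstable. On a rank-one quadratic, $u_t$ is a multiple of the momentum coordinate used by Fong and Yang \cite{FY}. With $d_t=w_t-w_{t+1}$, \eqref{eq:adam} gives $\frac12P_{t+1}d_t=\frac{1+\beta}\delta m_{t+1}=\beta u_t+g_t$. Therefore
\begin{equation}\label{eq:u}
u_{t+1}=\tfrac12P_{t+1}d_t+g_{t+1},\qquad \beta u_t=\tfrac12P_{t+1}d_t-g_t .
\end{equation}

\begin{lemma}\label{lem:descent}
If $f\in\F_{\mu,L}$ and $P_{t+1}>L$, then
\[
f(w_{t+1})+\frac12\sum_i\frac{u_{t+1}^2}{P_{t+1}-\mu}\;\le\; f(w_t)+\frac12\sum_i\frac{\beta^2u_t^2}{P_{t+1}-L}.
\]
\end{lemma}

\begin{proof}
For every $z$, bounding $f(z)$ from below and from above gives
\[
f(w_{t+1})+\langle g_{t+1},z-w_{t+1}\rangle+\tfrac\mu2\norm{z-w_{t+1}}^2
\le f(w_t)+\langle g_t,z-w_t\rangle+\tfrac L2\norm{z-w_t}^2 .
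\]
Put $y=z-w_t$ and $y'=z-w_{t+1}=y+d_t$, and subtract $\frac12\sum_iP_{t+1}yy'$ from both sides. By \eqref{eq:u} the result is
\[
f(w_{t+1})+\langle u_{t+1},y'\rangle-\tfrac12\sum_i(P_{t+1}-\mu)y'^2
\le f(w_t)-\langle\beta u_t,y\rangle-\tfrac12\sum_i(P_{t+1}-L)y^2 .
\]
Now maximize each side over $z$. \qed
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\beta_2\ge\beta_1^4$ for {\rm(KB)} and $\beta_2\ge\beta_1^2$ for {\rm(BW)}. If
\begin{equation}\label{eq:conv}
h(L-\beta_1^2\mu)<2(1+\beta_1)^2,
\end{equation}
then Adam converges on every $f\in\F_{\mu,L}$, and $\sum_t\norm{\nabla f(w_t)}^2<\infty$. If $f$ is convex and has a minimizer, then $w_t$ converges to a minimizer. If $f$ is strongly convex, this convergence is exponential.
\end{theorem}

\begin{proof}
Let $\gamma=\sqrt{\beta_2}$ for (KB) and $\gamma=\beta_2$ for (BW), so that $\gamma\ge\beta^2$. Without bias correction read $a_t=1$. In all cases
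\[
\sigma_t(v)=\sigma_t(0)+a_t\big(\sigma(v)-\sigma(0)\big),\qquad
\sigma(\beta_2v)-\sigma(0)\ge\gamma\big(\sigma(v)-\sigma(0)\big),
\]
where for (BW) the inequality is concavity of $\sigma$. Moreover $\gamma a_t\ge\beta^2a_{t-1}$ for large $t$. If $\gamma>\beta^2$, this follows from $a_t\to1$. If $\gamma=\beta^2$, then $\beta_2=\beta^k$ with $k\in\{2,4\}$, and $a_t^2=(1-y)/(1+y+\dots+y^{k-1})$ with $y=\beta^{t+1}$ increases in $t$. Since $v_{t+1}\ge\beta_2v_t$, we get for large $t$
\[
P_{t+1}-\beta^2P_t\ge\frac{2(1+\beta)}{\alpha\delta}\big(\sigma_t(0)-\beta^2\sigma_{t-1}(0)\big)\longrightarrow\frac{2(1+\beta)^2}h>L-\beta^2\mu .
\]
Also $\liminf P_t\ge\frac{2(1+\beta)}{h\delta}>\frac{L-\beta^2\mu}{1-\beta^2}>L$. So there are $c>0$ and $t_0$ such that
\[
P_t\ge L+c,\qquad P_{t+1}-L\ge\beta^2(P_t-\mu)+c\qquad(t\ge t_0).
\]
Define
\[
E_t=f(w_t)-\inf f+\frac12\sum_i\frac{u_t^2}{P_t-\mu}.
\]
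For $t\ge t_0$, Lemma~\ref{lem:descent} yields
\[
E_t-E_{t+1}\ge\frac c2\sum_i\frac{u_t^2}{(P_t-\mu)(P_{t+1}-L)}\ge0 .
\]
Since $\norm{g_t}^2\le2L(f(w_t)-\inf f)\le2LE_{t_0}$, the sequences $g_t$, $v_t$ and $P_t$ are bounded. Next, \eqref{eq:u} gives
\[
\langle u_{t+1}+\beta u_t,d_t\rangle=\sum_iP_{t+1}d_t^2-\langle g_t-g_{t+1},d_t\rangle\ge c\norm{d_t}^2 .
\]
Hence $\norm{d_t}$, and by \eqref{eq:u} also $\norm{g_t}$, is at most a constant times $\norm{u_t}+\norm{u_{t+1}}$. It follows that for some $c'>0$
\begin{equation}\label{eq:decr}
E_t-E_{t+2}\ge c'\big(\norm{u_t}^2+\norm{g_t}^2\big).
\end{equation}
Summation proves $\sum_t\norm{g_t}^2<\infty$. If $f$ is strongly convex, the right side of \eqref{eq:decr} is at least a fixed multiple of $E_t$. Then $E_t$, and with it the distance to the minimizer, decays exponentially.

Finally let $f$ be convex with a minimizer $w_\star$. The sequences $m_t$ and $\sqrt{v_t}$ are square summable, and $|\sigma(v)-\sigma(0)|\le\sqrt v$. So $w_{t+1}=w_t-hm_{t+1}+e_t$ with $\sum_t\norm{e_t}<\infty$. Then $z_t=w_t-h\beta m_t/\delta$ satisfies $z_{t+1}=z_t-hg_t+e_t$. From $\langle g_t,w_t-w_\star\rangle\ge0$ we obtain
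\[
\norm{z_{t+1}-w_\star}\le\big(\norm{z_t-w_\star}^2+b_t\big)^{1/2}+\norm{e_t}
\]
with summable $b_t\ge0$. Hence $\norm{z_t-w_\star}$ converges for every minimizer $w_\star$. Every cluster point of $z_t$ is a minimizer because $g_t\to0$ and $z_t-w_t\to0$. Thus $z_t$ and $w_t$ converge to one. \qed
\end{proof}

\subsubsection*{Step 2: Prescribed inputs and their realization.}
Let $0<h\lambda\delta<2(1+\beta)$. We write $R_e$ for one step of \eqref{eq:adam} without bias correction and with the input $g=\lambda w+e$, where $e\in\R^n$. The state $0$ is called the {\em rest state}.

\begin{lemma}\label{lem:rest}
There are a norm, a closed ball $U$ of states around $0$, and $q<1$ such that $R_e$ is $q$-Lipschitz on $U$ for all small $e$.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. With $s=\sqrt v$, the map is
\[
m'=\beta m+\delta g,\quad s'=\sqrt{\beta_2s^2+(1-\beta_2)g^2},\quad w'=w-hm'+m'\phi(s'),
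\]
where $\phi(s)=h-\alpha/\sigma(s^2)$ is Lipschitz and $\phi(0)=0$. The Lipschitz constant of the term $m'\phi(s')$ tends to $0$ as $U$ and $e$ shrink. Without this term, $(m,w)$ follows an affine map with characteristic polynomial $z^2-(1+\beta-h\lambda\delta)z+\beta$. Its roots lie in the open unit disc, so the map contracts in some norm $|\cdot|_*$. Differences of two states satisfy $|\Delta s'|\le\sqrt{\beta_2}|\Delta s|+\lambda|\Delta w|$. Hence the norm $|(m,w)|_*+\kappa|s|$ works for small $\kappa>0$. \qed
\end{proof}

\begin{lemma}\label{lem:steer}
Let $x_t$ and $x_t'$ solve \eqref{eq:adam} with the same bounded inputs $g_t$, each with or without bias correction.
\begin{enumerate}
\item[(a)] The difference $x_t'-x_t$ converges exponentially to $(0,0,w_0'+\Lambda)$, where $\Lambda$ depends continuously on $(m_0',v_0')$ and does not depend on $w_0'$.
\item[(b)] Every state can be steered, by finitely many inputs and without bias correction, to a state $x_0'$ for which this limit is $0$.
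\end{enumerate}
\end{lemma}

\begin{proof}
The differences in $m$ and $v$ decay exponentially. So do the differences in $\sqrt v$ and in the increments of $w$, locally uniformly in $(m_0',v_0')$. This proves (a). For (b), apply in each coordinate a constant input $a\in[-1,1]$ for $k$ steps. The pair $(m,v)$ stays in a compact set independent of $a$ and $k$, so $\Lambda$ stays bounded. For $a=\pm1$ the weight tends to $\mp\infty$ as $k\to\infty$. For large $k$ the intermediate value theorem gives an $a$ with $w_0'+\Lambda=0$. \qed
\end{proof}

The constant in the next lemma is independent of the dimension and of the number of points. Step 5 depends on this.

\begin{lemma}\label{lem:interp}
For $\mu'<\mu<L<L'$ there is $c>0$ with the following property. Let $f\in\F_{\mu,L}$, and let finitely many points $W_j$ have mutual distances at least $D>0$. If $\norm{G_j-\nabla f(W_j)}<cD$ for all $j$, then some $F\in\F_{\mu',L'}\cap C^\infty$ satisfies $\nabla F(w)=G_j+L(w-W_j)$ near each $W_j$.
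\end{lemma}

\begin{proof}
After mollification we may assume $f\in C^\infty$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. The Hessian of a radial function $\psi(\norm w)$ has norm at most $|\psi''|+|\psi'|/\norm w$ in any dimension. Hence the functions
\begin{equation}\label{eq:bump}
\langle G_j-\nabla f(W_j),\,w-W_j\rangle\;\chi\big(\norm{w-W_j}/D\big)
\end{equation}
have Hessians of norm at most $C\norm{G_j-\nabla f(W_j)}/D$, with an absolute constant $C$. They vanish outside disjoint open balls. Adding them to $f$ gives $F_1$ with $\nabla F_1(W_j)=G_j$. For small $c$ this uses at most half of the margins $\mu-\mu'$ and $L'-L$.

Let $q_j$ be the quadratic with Hessian $LI$ that matches $F_1$ to first order at $W_j$. With $\rho=\norm{w-W_j}$, put
\[
\phi_j=\chi\big(\tfrac12+\kappa\log(2\rho/D)\big),\qquad F=F_1+\sum_j\phi_j\,(q_j-F_1).
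\]
Then $\phi_j=1$ near $W_j$, $\nabla\phi_j=O(\kappa/\rho)$ and $\nabla^2\phi_j=O(\kappa/\rho^2)$. Also $q_j-F_1=O(\rho^2)$ and $\nabla(q_j-F_1)=O(\rho)$. So $\nabla^2F$ is within $O(\kappa)$ of a convex combination of $LI$ and $\nabla^2F_1$, and a small $\kappa>0$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:start}
Assume \eqref{eq:local}, and let $f\in\F_{\mu,L}\cap C^\infty$ have an attracting cycle. For any $\mu'<\mu$ and $L'>L$, some $F\in\F_{\mu',L'}\cap C^\infty$ in more variables has an attracting cycle of the same period to which a non-empty open set of standard starts converges.
\end{lemma}

\begin{proof}
Let $X_t$ be the states on the cycle and $G_t$ the gradients. Feed the inputs $G_t$ to a standard start. By Lemma~\ref{lem:steer}(a) we can choose $w_0$ so that its states satisfy $x_t-X_t\to0$. Fix $t_1$ so large that Adam on $f$, continued from $x_{t_1}$ at time $t_1$, converges to the cycle. It remains to realize the first $t_1$ inputs as gradients. We make room for this with additional coordinates.

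Let $\max(\mu,0)<\lambda<L$, and let $y_t$ be the weights of a standard start on the scalar function $\lambda y^2/2$. As $y_0\to0$, the ratio $y_t/y_0$ tends to a polynomial $\pi_t(\lambda)$ of degree exactly $t$. Avoiding countably many $\lambda$, we may assume that the numbers $\pi_t(\lambda)$ are distinct and non-zero. Bias correction changes step $t$ by an exponentially small multiple of the size of the state. So Lemma~\ref{lem:rest} gives $|y_t|\le Cq^t|y_0|$ for all small $y_0$. We can therefore fix a small $y_0\ne0$ with
\[
d=\inf\{|y_t-y_s|:\ t<t_1,\ s\ge0,\ s\ne t\}>0 .
\]
Consider $f(w)+\frac\lambda2\norm y^2$ with $y\in\R^k$, and let $\mathbf 1=(1,\dots,1)$. At the points $(w_t,y_t\mathbf 1)$ with $t<t_1$, add bumps \eqref{eq:bump} with $D=d\sqrt k$ that change the gradient to $(G_t,\lambda y_t\mathbf 1)$. The sizes of the required changes do not depend on $k$, so the resulting $F$ lies in $\F_{\mu',L'}$ for large $k$. The bumps vanish near $\{y=0\}$ and near $\{y=y_s\mathbf 1\}$ for $s\ge t_1$. Hence the original cycle, extended by the rest state, is attracting for $F$, and the standard start $(w_0,y_0\mathbf 1)$ converges to it. \qed
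\end{proof}

\subsubsection*{Step 3: Limit cycles inside the region of local convergence.}
The polygons below, and the inequality for their existence, are those found for the heavy ball method in \cite[Theorem 3.5]{GTD}. We derive them again because we also need $\mu\le0$.

\begin{theorem}\label{thm:polygon}
Assume \eqref{eq:local}, and let $\beta_2$ be arbitrary. Suppose that for an integer $K\ge3$ the number $\xi=(1-\cos\frac{2\pi}K)/\delta$ satisfies
\begin{equation}\label{eq:Q}
Q(\xi):=(2\xi-h\mu)(2\beta\xi-hL)+2\delta\xi+2h(L-\mu)<0 .
\end{equation}
Then Adam has an attracting cycle of period $K$ on some $F\in\F_{\mu,L}\cap C^\infty(\R^2,\R)$. In higher dimension, $F$ can be chosen so that a non-empty open set of standard starts converges to such a cycle.
\end{theorem}

\begin{proof}
Condition \eqref{eq:Q} survives a small shrinking of $[\mu,L]$. It therefore suffices to find $F$ in an arbitrarily small enlargement of the class.

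Identify $\R^2$ with $\mathbb C$, and put $\theta=2\pi/K$ and $z=e^{i\theta}$. The linear recursion $m_{t+1}=\beta m_t+\delta g_t$, $w_{t+1}=w_t-hm_{t+1}$ has the solution $w_t=z^t$, $g_t=\omega z^t$, where
\[
h\omega=(1-z)(1-\beta\bar z)/\delta=(1+\beta)\xi-i\sin\theta .
\]
Let $\mathcal P$ be the convex polygon with vertices $c_0z^t$, where $c_0=(L-\omega)/(L-\mu)$, and let $\Pi$ be the projection onto it. The function
\[
f(w)=\tfrac\mu2|w|^2+\tfrac{L-\mu}2\operatorname{dist}(w,\mathcal P)^2
\]
belongs to $\F_{\mu,L}$ and has gradient $Lw-(L-\mu)\Pi w$. By symmetry, $\nabla f(z^t)=\omega z^t$ holds for all $t$ if $\Pi1=c_0$. This in turn holds if $\langle1-c_0,\,c_0z^{\pm1}-c_0\rangle\le0$ for both signs. With $Z=(\bar\omega-\mu)(L-\omega)$, these two inequalities read
\begin{equation}\label{eq:Z}
(1-\cos\theta)\operatorname{Re}Z\ge\sin\theta\,|\operatorname{Im}Z| .
\end{equation}
From $h^2|\omega|^2=4\beta\xi^2+2\delta\xi$ we find
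\begin{align*}
h^2\operatorname{Re}Z&=h(L+\mu)(1+\beta)\xi-4\beta\xi^2-2\delta\xi-h^2\mu L,\\
h^2\operatorname{Im}Z&=h(L-\mu)\sin\theta .
\end{align*}
Since $\sin^2\theta/(1-\cos\theta)=2-\delta\xi$, condition \eqref{eq:Z} is equivalent to $Q(\xi)\le0$.

Now take $\lambda=L$ and $e_t=\rho(\omega-L)z^t$ with small $\rho>0$. By Lemma~\ref{lem:rest}, the system $x_{t+1}=R_{e_t}(x_t)$ has an attracting $K$-periodic solution of size $O(\rho)$. Its $(m,w)$-part satisfies the stable affine recursion of that lemma up to an error $O(\rho^2)$. Its weights and inputs are therefore
\[
W_t=\rho z^t+O(\rho^2),\qquad G_t=LW_t+e_t=\rho\omega z^t+O(\rho^2).
\]
For $f_\rho(w)=\rho^2f(w/\rho)\in\F_{\mu,L}$ we get $G_t-\nabla f_\rho(W_t)=O(\rho^2)$, while the $K$ points $W_t$ have distances of order $\rho$. Lemma~\ref{lem:interp} gives $F$ with $\nabla F(w)=Lw+e_t$ near $W_t$. There $\bar T$ coincides with $R_{e_t}$, so the periodic solution is an attracting cycle. Lemma~\ref{lem:start} gives the last claim. \qed
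\end{proof}

\subsubsection*{Step 4: Non-convergence for $\beta_2=\beta_1^r$ with $r>4$.}
On a quadratic, one step multiplies the kinetic part of $E_t$ by about $\beta^2P_t/P_{t+1}$. When $v_t$ is large and the gradient is small, this factor is close to $\beta_1^2/\sqrt{\beta_2}>1$, so the oscillation grows. We enclose the quadratic between steep walls, which replenish $v_t$ whenever they are hit.

\begin{theorem}\label{thm:four}
For every $r>4$ there are $c_r,C_r,\delta_r>0$ with the following property. Let $\beta_2=\beta_1^r$ and $\delta\le\delta_r$, and let $\alpha,\varepsilon>0$ be arbitrary. Then there is $f\in C^\infty(\R,\R)$ with $c_r\delta\le hf''\le C_r\delta$ such that $f'(w_t)\not\to0$ for every standard start with $|w_0|$ sufficiently large.
\end{theorem}

\begin{proof}
Dividing $f$ by $\sigma(0)$, we may assume $\varepsilon=1$ and $h=\alpha$.

{\em The function.} The number $k(V)=\inf_{v\ge V/2}v\sigma'(v)/\sigma(v)$ tends to $\frac12$ as $V\to\infty$. Fix $V>1$ and $c>0$ with $r\,k(V)(1-1/V)>2+3c$, and put
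\[
V_1=e^{2r}V,\qquad S_0=\tfrac12\sigma(V),\qquad S_1=2\sigma(V_1),\qquad \Omega=(3\pi S_1)^2/S_0 .
\]
For each integer $J\ge2$ choose a smooth odd function $\psi_J$ with bounded derivative such that
\[
\psi_J'\ge1,\qquad\psi_J(y)=y\ \text{ on }[-1,1],\qquad\psi_J(1+1/J)\ge J .
\]
Let $\lambda=\Omega\delta/\alpha$ and $f'(w)=\psi_J(\lambda w)$. With $y_t=\lambda w_t$ we have
\[
g_t=\psi_J(y_t),\qquad y_{t+1}=y_t-\Omega\delta\, m_{t+1}/\sigma_t(v_{t+1}).
\]
We claim that for some $J$, all $\delta\le1/J$ and all large $|w_0|$, we have $v_t\ge V$ for every $t\ge1$. This implies the theorem.

{\em Growth of the amplitude.} Let $\delta$ be small. Put
\[
p_t=\frac{P_t}\lambda=\frac{2(1+\beta)}{\Omega\delta^2}\sigma_{t-1}(v_t),\qquad
A_t=y_t^2+\frac{\big(\frac{1+\beta}\delta m_t+y_t\big)^2}{p_t-1}.
\]
We consider only $t\ge t_0$, where $t_0=t_0(\delta)$ is so large that $\frac12\le\sigma_{t-1}/\sigma\le2$. In particular $p_t>1$. Because $\frac{1+\beta}\delta m_{t+1}=\frac12p_{t+1}(y_t-y_{t+1})$, we have
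\begin{equation}\label{eq:sym}
A_{t+1}=y_t^2+\frac{\big(\frac{1+\beta}\delta m_{t+1}-y_t\big)^2}{p_{t+1}-1}.
\end{equation}
Indeed, with $p=p_{t+1}$ both sides equal $\frac p{p-1}\big(y_ty_{t+1}+\frac p4(y_t-y_{t+1})^2\big)$. If $|y_t|\le1$, then $g_t=y_t$, and \eqref{eq:sym} becomes
\[
A_{t+1}-y_t^2=\beta^2\,\frac{p_t-1}{p_{t+1}-1}\,(A_t-y_t^2).
\]
Suppose that also $v_t\ge V$. Then $v_{t+1}\le\vartheta v_t$ with $\vartheta=1-(1-\beta_2)(1-1/V)\ge\frac12$, and so
\[
\beta^2\sigma(v_t)/\sigma(v_{t+1})\ge\beta^2\vartheta^{-k(V)}\ge1+2c\delta .
\]
After enlarging $t_0$, this gives $\beta^2p_t/p_{t+1}\ge1+c\delta$. As $p_t>p_{t+1}>1$, the ratio $(p_t-1)/(p_{t+1}-1)$ is at least $p_t/p_{t+1}$. We conclude that
\begin{equation}\label{eq:grow}
A_{t+1}\ge A_t+c\delta(A_t-y_t^2)\qquad\text{if }|y_t|\le1\text{ and }v_t\ge V .
\end{equation}
If instead $|y_t|>1$, then $A_{t+1}>1$ by \eqref{eq:sym}. So the inequality $A_t\ge1$ persists as long as $v_t\ge V$.

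{\em The last steps before $v_t$ falls below $V$.} Let $\ell=\lceil1/\delta\rceil$. For a standard start, $|m_t|\le C_t\sqrt{v_t}$ with $C_t$ independent of $w_0$. The first $t_0+\ell$ steps therefore have bounded length. For large $|w_0|$ it follows that $|y_t|>1$ and $v_t\ge V$ for $1\le t\le t_0+\ell$.

Suppose there is a first $t_1$ with $v_{t_1+1}<V$. Then $t_1\ge t_0+\ell$. For small $\delta$ we have $\beta_2^{-\ell-1}\le e^{2r}$, and $1-\beta_2\ge\delta$. The recursion for $v$ thus shows that on the window $t_1-\ell\le t\le t_1$
\begin{equation}\label{eq:window}
V\le v_t\le V_1,\qquad S_0\le\sigma_{t-1}(v_t)\le S_1,\qquad A_t\ge1,\qquad\delta\sum_tg_t^2\le V_1 .
\end{equation}

{\em Passage to the limit.} If the claim fails, such windows exist along a sequence with $J\to\infty$ and $\delta\to0$. Use the time $\tau=\delta(t-t_1+\ell)\in[0,1]$. Interpolate $m$ and $y$ linearly, and regard $g_t$ and $1/\sigma_t(v_{t+1})$ as step functions.

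By \eqref{eq:window}, $g$ is bounded in $L^2$, so $m_t=\beta^{t-t_1+\ell}m_{t_1-\ell}+O(1)$ on the window. If $m_{t_1-\ell}$ were unbounded, then $y$ would move monotonically with unbounded minimal speed. This contradicts $\delta\sum y_t^2\le\delta\sum g_t^2\le V_1$. Hence $m$ is bounded in $H^1$, and $y$ is bounded and uniformly Lipschitz. Along a subsequence, $m$ and $y$ converge uniformly and the step functions converge weakly in $L^2$. The limits satisfy
\[
\dot m=g-m,\qquad\dot y=-\Omega\,\zeta\,m,\qquad1/S_1\le\zeta(\tau)\le1/S_0 .
\]
Moreover $|y|\le1$, since otherwise $|g_t|\ge J$ on a fixed fraction of the window.

Let $(a,b)$ be a component of $\{\tau\in(0,1):|y(\tau)|<1\}$. By the definition of $A_t$ and \eqref{eq:window}, $A_t\le y_t^2+\Omega m_t^2/S_0+o(1)$. Summing \eqref{eq:grow} over compact subintervals of $(a,b)$ and using $A_t\ge1$, we obtain
\begin{equation}\label{eq:limit}
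y(\tau)^2+\frac\Omega{S_0}m(\tau)^2\ge1+c\int_a^\tau(1-y^2)\qquad(a<\tau<b).
\end{equation}
If $b<1$, then $y$ has an interior extremum $\pm1$ at $b$, so $m(b)=0$. This contradicts \eqref{eq:limit} as $\tau\to b$. Hence $b=1$. On $(a,1)$, \eqref{eq:limit} shows that $m$ has no zero and that
\[
|\dot y|\ge\Omega|m|/S_1\ge3\pi\sqrt{1-y^2}.
\]
So $\arcsin y$ is monotone with speed at least $3\pi$, which forces $a\ge\frac23$.

Consequently $|y|=1$ on $[0,\frac23]$, say $y=1$. There $m=0$, and hence $g=0$. But $\psi_J(y)\ge y$ for $y\ge0$ gives $g\ge1$ there. This contradiction proves the claim. \qed
\end{proof}

The differential equation of \cite{BBode} arises when $\alpha$ is proportional to $\delta$. In that scaling our function $f$ does not depend on $\delta$, so Adam fails on a single strongly convex function for all small learning rates.

Steps 1 to 4 combine to the main result.

\begin{theorem}\label{thm:main}
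Consider the original algorithm {\rm(KB)}. Fix $\alpha,\varepsilon,r>0$ and $-L\le\mu<L$, and let $\beta_2=\beta_1^r$. For all $\beta_1$ sufficiently close to $1$ the following holds.
\begin{enumerate}
\item[(i)] If $\alpha(L-\mu)/\varepsilon<8$ and $r\le4$, Adam converges on every $f\in\F_{\mu,L}$.
\item[(ii)] If $\alpha(L-\mu)/\varepsilon>8$, there is $f\in\F_{\mu,L}\cap C^\infty$ on which a non-empty open set of standard starts converges to an attracting cycle.
\item[(iii)] If $r>4$ and $\mu\le0$, there is a strongly convex $f\in\F_{\mu,L}\cap C^\infty(\R,\R)$ on which no standard start with large $|w_0|$ converges.
\end{enumerate}
For {\rm(BW)} the same holds with $\sqrt\varepsilon$ in place of $\varepsilon$ and with $r\le2$ in {\rm(i)}.
\end{theorem}

\begin{proof}
Parts (i) and (iii) follow from Theorems~\ref{thm:conv} and~\ref{thm:four}. For (ii), note that \eqref{eq:local} holds for $\beta_1$ near $1$. As $\beta_1\to1$, $Q$ converges locally uniformly to $(2\xi-h\mu)(2\xi-hL)+2h(L-\mu)$. At $\xi=h(L+\mu)/4\ge0$ this polynomial has the value $\frac14h(L-\mu)\big(8-h(L-\mu)\big)<0$. It is therefore negative at some $\xi_0>0$. For $K=\lceil2\pi/\sqrt{2\delta\xi_0}\,\rceil$ we have $(1-\cos\frac{2\pi}K)/\delta\to\xi_0$, and Theorem~\ref{thm:polygon} applies. \qed
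\end{proof}

\section{Cycles as the Only Obstruction to Convergence}

\subsubsection*{Step 5: A closing lemma.}
We now drop all relations between $\beta_1$ and $\beta_2$. The next theorem resembles Pugh's closing lemma \cite{Pugh}, with the extra freedom of raising the dimension. Lifting to higher dimension is used for linear feedback systems by Kharitenko and Scherer \cite{KS}, and cyclic shifts are used in \cite{GTD} to symmetrize an existing cycle. The argument below needs no linearity. It uses that Adam acts coordinate-wise and forgets old inputs.

\begin{theorem}\label{thm:closing}
Let $0<\mu'<\mu<L<L'$ and assume \eqref{eq:local}. Suppose that Adam does not converge on $f\in\F_{\mu,L}$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] Adam has a cycle on $f$.
\item[(b)] For every sufficiently large $N$, some $F\in\F_{\mu',L'}\cap C^\infty$ has an attracting cycle of period $N$ to which a non-empty open set of standard starts converges.
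\end{enumerate}
\end{theorem}

\begin{proof}
Let the minimizer be $0$, and let $x_t$ be a trajectory with $w_t\not\to0$.

{\em The trajectory is bounded.} Note that $\sigma_t(v)$ is comparable to $1+\sqrt v$, uniformly in $t$. Put $D_t=\max_{1\le s\le t}\norm{w_s-w_{s-1}}$. In
\[
m_{t+1}=\beta^{t+1}m_0+\delta\sum_{j=0}^t\beta^jg_{t-j}
\]
we estimate $|g_{t-j}|\le C_k\sqrt{v_{t+1}}$ for $j<k$, and $|g_{t-j}|\le|g_t|+jLD_t$ for $j\ge k$. This gives
\[
\norm{w_{t+1}-w_t}\le C_k'+CD_t\sum_{j\ge k}j\beta^j
\]
with $C$ independent of $k$. For large $k$ the coefficient of $D_t$ is below $\frac12$, so the steps are bounded. It follows that $m_{t+1}=g_{t+1}+O(1)$ and $\sqrt{v_{t+1}}\le|g_{t+1}|+O(1)$. Convexity now gives, for some $c,C>0$,
\[
f(w_{t+1})-f(w_t)\le\langle g_{t+1},w_{t+1}-w_t\rangle\le C-c\norm{g_{t+1}} .
\]
So $f$ can increase only when $\norm{g_{t+1}}\le C/c$. By strong convexity, $f(w_t)$ and $x_t$ are bounded.

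{\em The periodic case.} Suppose that $w_{t+j}-w_t\to0$ for some $j\ge1$. Then also $x_{t+j}-x_t\to0$, so every cluster point of $x_t$ is fixed by $\bar T^j$. Some cluster point has $w\ne0$, and it is not fixed by $\bar T$. This is (a). From now on we may therefore assume
\begin{equation}\label{eq:div}
\sum_t\norm{w_t}^2=\infty,\qquad\sum_t\norm{w_{t+j}-w_t}^2=\infty\quad\text{for all }j\ge1 .
\end{equation}

{\em A loop with bounded error.} In this paragraph all new runs are without bias correction, and $\lambda=L$ in Lemma~\ref{lem:rest}. By Lemma~\ref{lem:steer}(b), some $k$ inputs lead from the rest state to a state $x_0'$ such that the inputs $g_t=\nabla f(w_t)$ then produce states with $x_t'-x_t\to0$ exponentially. Let $x_\infty$ be a cluster point of $x_t'$. We apply the same lemma with the constant rest trajectory as reference. It gives a finite input sequence that takes a bounded neighbourhood of $x_\infty$ into the interior of $U$.

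Choose $M$ with $x_M'$ in this neighbourhood; there are infinitely many such $M$. Start from rest at time $-k$. Apply the first input sequence, then $g_0,\dots,g_{M-1}$, then the second input sequence, and then the feedback $g=Lw$ forever. Denote the weights and inputs by $\tilde w_t$ and $\tilde g_t$. Put $w_t^M=w_t$ for $0\le t<M$ and $w_t^M=0$ otherwise. Then
\begin{equation}\label{eq:err}
\sum_t\Big(\norm{\tilde w_t-w_t^M}^2+\norm{\tilde g_t-\nabla f(w_t^M)}^2\Big)<C_0^2
\end{equation}
with $C_0$ independent of $M$. Indeed, the two steering phases are bounded and have fixed length, and in the other two phases the terms decay exponentially.

The forcing $e_t=\tilde g_t-L\tilde w_t$ vanishes after some number $N_0$ of steps. For fixed $M$ and $N\ge N_0$,
\[
R_{e_{N-k-1}}\circ\dots\circ R_{e_{-k}}=R_0^{N-N_0}\circ\Psi,
\]
where $\Psi$ is a fixed Lipschitz map sending a small closed ball around $0$ into $U$. For large $N$ this composition is a contraction of that ball, and its fixed point has size $O(q^N)$. Repeating the forcing with period $N$, we obtain an attracting $N$-periodic solution of $x_{t+1}=R_{e_t}(x_t)$. On $-k\le t<N-k$ it is uniformly within $O(q^N)$ of the previous run. We now let $\tilde w_t,\tilde g_t$ denote this solution and extend $w^M_t$ with period $N$. For large $N$, \eqref{eq:err} remains true as a sum over one period.

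{\em Running all shifts together.} In $\R^{nN}$ put
\[
W_t=(\tilde w_t,\dots,\tilde w_{t+N-1}),\quad G_t=(\tilde g_t,\dots,\tilde g_{t+N-1}),\quad f^\oplus(z_1,\dots,z_N)=\sum_jf(z_j).
\]
Since Adam acts coordinate-wise, these are the weights and inputs of an attracting periodic solution with forcing $(e_t,\dots,e_{t+N-1})$. We have $f^\oplus\in\F_{\mu,L}$, and \eqref{eq:err} gives
\[
\norm{G_t-\nabla f^\oplus(W_t)}\le(1+L)C_0 .
\]
For $N\ge2M$ and $1\le j\le N/2$, it also gives
\[
\big(\norm{W_{t+j}-W_t}+2C_0\big)^2\ge\sum_{0\le s<\min(j,M)}\norm{w_s}^2+\sum_{j\le s<M}\norm{w_s-w_{s-j}}^2 .
\]
By \eqref{eq:div} the right side tends to infinity with $M$, uniformly in $j$. The first sum handles all large $j$, and the second handles the finitely many others.

So for a large $M$ and all large $N$, Lemma~\ref{lem:interp} applies with any fixed margin. It yields a function on which $\bar T$ agrees with the forced system near the periodic solution. That solution is therefore an attracting cycle of period $N$. We take the margin small enough to preserve \eqref{eq:local} and to leave room for Lemma~\ref{lem:start}, which then gives (b). \qed
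\end{proof}

\begin{corollary}\label{cor:iff}
Let $0\le\mu<L$, and let $\mathcal G$ be the union of the classes $\F_{\mu_1,L_1}$ with $\mu<\mu_1<L_1<L$. For arbitrary hyperparameters, Adam converges on every $f\in\mathcal G$ if and only if it has no cycle on any $f\in\mathcal G$.
\end{corollary}

\begin{proof}
A cycle excludes convergence. For the converse, suppose first that $h\lambda\delta>2(1+\beta)$ for some $\lambda\in(\mu,L)$. Then $\sigma(\lambda^2a^2)=\alpha\lambda\delta/(2+2\beta)$ has a solution $a>0$. On $\lambda w^2/2$ this gives the $2$-cycle of \cite{BW},
\[
w_t=(-1)^ta,\qquad m_{t+1}=\frac{\delta\lambda}{1+\beta}\,w_t,\qquad v_t=\lambda^2a^2 .
\]
Otherwise every $L_1<L$ satisfies \eqref{eq:local}, and Theorem~\ref{thm:closing} applies. \qed
\end{proof}

\section{Numerical Values: The Default Momentum}

Theorem~\ref{thm:main} concerns the limit $\beta_1\to1$, but its constants are close to the truth already at $\beta_1=0.9$. Table~\ref{tab} evaluates \eqref{eq:conv} and \eqref{eq:Q}; no simulation is involved. The convergence bounds hold for $\beta_2\ge0.6561$ in (KB) and for $\beta_2\ge0.81$ in (BW), which includes the default $\beta_2=0.999$. The cycles exist for every $\beta_2$.

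\begin{table}
\caption{Convergence and limit cycles on $\F_{\mu,L}$ for $\beta_1=0.9$}\label{tab}
\centering
\begin{tabular}{l||c|c|c}
 & $\mu=-L$ & $\mu=0$ & $\mu=L/10$\\
\hline\hline
Global convergence for $hL<$ & $3.988$ & $7.22$ & $7.85$\\
\hline
Attracting cycle at $hL=$ & $3.994$ & $7.43$ & $8.11$\\
\hline
Period $K$ & $49$ & $10$ & $9$\\
\hline
$Q(\xi)$, rounded & $-0.0009$ & $-0.007$ & $-0.015$\\
\hline
Threshold for $\beta_1\to1$ & $4$ & $8$ & $80/9$\\
\hline
Local bound \eqref{eq:local} & $38$ & $38$ & $38$
\end{tabular}
\end{table}

For $\mu=0$ and $K=10$, $Q$ decreases in $h$, and \eqref{eq:Q} persists for small $\mu>0$. So for every $hL\in[7.43,38)$ there is a smooth strongly convex function on which a stable minimizer coexists with an attracting cycle of period $10$.

\section{Conclusion and Discussion}

Theorem~\ref{thm:conv} is the general convergence theorem asked for in \cite{BW}, and it needs no bound on the gradients. Its Lyapunov function is consistent with the $2$-cycles of \cite{BW}, which occur only when \eqref{eq:local} fails. The longer cycles suspected there do exist, and they appear much earlier than the $2$-cycle. As $\beta_1\to1$ the local bound on $hL$ grows like $4/(1-\beta_1)$, whereas the global bound on $h(L-\mu)$ tends to $8$. The restriction $1-\beta_2\le4(1-\beta_1)$ from the analysis of the Adam differential equation marks a true boundary of convergence.

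For the customary $\varepsilon=10^{-8}$, condition \eqref{eq:conv} requires a very small learning rate. Our lower bounds show that this cannot be avoided in a worst-case guarantee with a constant learning rate. Equivalently, the results say how large $\varepsilon$ must be for a given $\alpha$.

We have not found a formula for the threshold at fixed $\beta_1$, although Corollary~\ref{cor:iff} reduces the strongly convex case to the existence of cycles. The limiting boundary is also open for a fixed $\mu>0$ when $r>4$, and for the variant (BW) when $2<r\le4$. Finally, the cycles of Theorem~\ref{thm:closing} live in high dimension, and we do not know whether Corollary~\ref{cor:iff} holds with the dimension fixed.

\end{document}
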